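# The price of minimum monitor units in multileaf collimator field segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many leaf sequencing algorithms first minimize the total number of monitor units and only then the number of segments. We determine how many segments this priority can cost, in the static case without interleaf constraints. If an intensity map is a nonnegative combination of $k$ segments, then its smallest total number of monitor units can be attained with $O(k^2\log k)$ segments, whatever the size and the entries of the map. For some maps, with very large entries, $k^{2-o(1)}$ segments are necessary. If the smallest total may be exceeded by a factor $1+\varepsilon$, then the worst possible increase in the number of segments is a factor $(1+o(1))\ln(1/\varepsilon)$ as $\varepsilon\to0$.

**Key words:** leaf sequencing, multileaf collimator, IMRT, beam-on time, common refinement of partitions, matching vectors

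## 1 Introduction

In intensity modulated radiotherapy, a nonnegative $m\times n$ matrix $A$, the intensity map, is delivered by superposing leaf positions of a multileaf collimator. These positions are called segments, and each of them is irradiated for some number of monitor units. The two main costs of a delivery are the total number of monitor units (TNMU) and the number of segments (NS).

Engel [5] proved a formula for the smallest TNMU and designed an algorithm which attains it while trying to keep the NS small. His first two theorems imply that this order of priorities costs nothing for generic real matrices. The smallest TNMU can always be attained with $mn$ segments, and a continuously distributed matrix almost surely needs $mn$ segments, whatever the TNMU. This leaves open what happens to the matrices which do have a short segmentation:

*If $A$ can be delivered with $k$ segments, how many segments are needed to deliver it with the smallest TNMU?*

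Small examples show that the two objectives can conflict, see e.g. Lust and Teghem [9]. Minimizing the NS is NP-hard already for one row, see Baatar et al [1]. Luan et al [8] and Biedl et al [3] approximate the smallest NS within a factor logarithmic in the largest entry, without regard to the TNMU. To our knowledge, neither a bound in terms of $k$ alone nor a superlinear example has been published.

We show that the answer is $k^{2-o(1)}$ in the worst case, up to a logarithmic factor in the upper bound. The bound $O(k^2\log k)$ holds for all nonnegative real matrices (Theorem 5). Conversely, there are $k\times k$ matrices which consist of at most $k$ segments but need $k^{2-o(1)}$ segments at the smallest TNMU, almost as many as a generic matrix of this size (Theorem 8).

This loss disappears if the TNMU is allowed a relative excess $\varepsilon$. The worst ratio between the NS then needed and the smallest NS is $\ln(1/\varepsilon)+O(\ln\ln(1/\varepsilon))$. Without any excess, the worst ratio is $\ln L+O(\ln\ln L)$ for entries from $\{0,\dots,L\}$, and its supremum over all matrices with $m$ rows is exactly $m$ (Theorems 9 and 10).

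## 2 Mathematical formulation and reduction to partitions

We use the terminology of [5]. Let $[n]=\{1,\dots,n\}$. A *segment* is an $m\times n$ matrix of zeros and ones in which the ones of each row occupy an interval, possibly empty. A *segmentation* of a nonnegative matrix $A$ is a representation

$$A=\sum_{s=1}^k u_sS_s \tag{1}$$

with segments $S_s$ and real coefficients $u_s>0$. Its NS is $k$ and its TNMU is $U=\sum_s u_s$. Put $a_{i,0}=a_{i,n+1}=0$ and

$$d_{ij}=a_{ij}-a_{i,j-1},\qquad c_i(A)=\sum_{j=1}^{n+1}\max\{0,d_{ij}\},\qquad c(A)=\max_{i\in[m]}c_i(A).$$

By [5, Theorem 1], $c(A)$ is the smallest TNMU of a segmentation of $A$. Row $i$ is called *critical* if $c_i(A)=c(A)$.

Let $N(A)$ be the smallest NS of a segmentation of $A$. For $\varepsilon\ge0$, let $N_\varepsilon(A)$ be the smallest NS of a segmentation with $U\le(1+\varepsilon)c(A)$. Thus $N(A)\le N_\varepsilon(A)\le N_0(A)$. We always assume $A\ne\boldsymbol O$, and all constants in $O$-terms are absolute.

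As an example we take the following matrix from [9]:

$$\begin{pmatrix}3&2&3\\2&5&1\end{pmatrix}=2\begin{pmatrix}0&1&1\\1&1&0\end{pmatrix}+3\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix}+1\begin{pmatrix}0&0&1\\0&0&1\end{pmatrix}.$$

Here $U=6$, whereas $c(A)=5$, and a fourth segment is needed to reach this value.

If a segment has the nonempty interval $[l,r]$ in row $i$, we say that in this row it *starts* at $l$ and *stops* at $r+1$. Let $\alpha_{ij}$ resp. $\beta_{ij}$ be the sum of the coefficients of the segments which start resp. stop at $j$ in row $i$. Then

$$d_{ij}=\alpha_{ij}-\beta_{ij}. \tag{2}$$

Since $\alpha_{ij}=\max\{0,d_{ij}\}+\min\{\alpha_{ij},\beta_{ij}\}$, we obtain

$$U\ge\sum_j\alpha_{ij}=c_i(A)+\sum_j\min\{\alpha_{ij},\beta_{ij}\}. \tag{3}$$

For a single row there is no conflict between the two objectives. The exchange argument behind this fact is standard, cf. [3, proof of Lemma 6]. We need in addition the form of the coefficients.

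**Lemma 1.** *Let $A$ have a segmentation with $k$ segments. Then row $i$, regarded as a $1\times n$ matrix, has a segmentation with TNMU $c_i(A)$ and at most $k$ segments, in which each coefficient equals $\sum_{j\in J}d_{ij}$ for some $J\subseteq[n+1]$.*

*Proof.* Among the representations of the row by at most $k$ nonempty intervals, take one with smallest TNMU and, subject to this, with fewest intervals. It exists because there are finitely many choices of intervals, each with a compact set of feasible nonnegative coefficients. Regard each interval as an arc from its start to its stop. This gives a directed multigraph on $[n+1]$.

Suppose that there are arcs $a\to b$ and $b\to e$, and let $\mu$ be the smaller of their coefficients. Subtract $\mu$ from both and add the arc $a\to e$ with coefficient $\mu$. The number of intervals does not grow and the TNMU decreases, a contradiction. Hence no vertex has both incoming and outgoing arcs. By the equality in (3) the TNMU is $c_i(A)$.

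In particular, the underlying undirected multigraph is bipartite. If it had a cycle, we could alternately increase and decrease the coefficients along it until one of them vanishes. This changes neither the row nor the TNMU, again a contradiction. So the graph is a forest. Delete an arc, and let $J$ be the component which contains its start. By (2), the coefficient of this arc is $\sum_{j\in J}d_{ij}$. □

A *partition* of $c>0$ is a finite family of positive numbers with sum $c$, repetitions being allowed. A partition $W$ *refines* a partition $(p_1,\dots,p_r)$ if $W$ can be split into subfamilies with sums $p_1,\dots,p_r$.

Let $\Pi_i$ consist of the coefficients from Lemma 1 and, if it is positive, the gap $c(A)-c_i(A)$. This is a partition of $c(A)$ into at most $k+1$ parts, which are integers if $A$ is integral. For a positive integer $B$ put

$$F_B(u_1,\dots,u_k)=\Big\{\sum_{s=1}^k y_su_s:\ y_s\in\mathbb Z,\ |y_s|\le B\Big\}.$$

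By (2), applied to the segmentation (1), every sum $\sum_{j\in J}d_{ij}$ lies in $F_1(u_1,\dots,u_k)$. This includes the numbers $c_i(A)$. Consequently,

$$\text{all parts of all }\Pi_i\text{ belong to }F_2(u_1,\dots,u_k). \tag{4}$$

**Lemma 2.** *If a partition $W$ of $c(A)$ refines $\Pi_1,\dots,\Pi_m$, then $W$ is the family of coefficients of a segmentation of $A$. In particular, $N_0(A)\le|W|$.*

*Proof.* Each $w\in W$ is assigned to one part of $\Pi_i$. In row $i$, give its segment the interval belonging to this part, or the empty interval if the part is the gap. □

In the example one may take $\Pi_1=(2,1,1,1)$, $\Pi_2=(3,1,1)$ and $W=\Pi_1$.

For integer partitions there is a simple common refinement. It is known, cf. [6], and we include the proof. Let $\ln^+x=\max\{0,\ln x\}$.

**Lemma 3.** *For integers $M\ge1$ and $r\ge2$ there is a partition of $M$ into at most $r(2+\ln^+(M/r))$ integers which refines every partition of $M$ into at most $r$ integers.*

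*Proof.* Take $w=\lceil M/r\rceil$ as the first element and continue with $M-w$ in place of $M$. Every partition of $M$ into at most $r$ integers has a part of size at least $w$. Subtracting $w$ from it, we obtain the refinement property by induction.

Each step multiplies the remaining total by at most $1-1/r$. After at most $\lceil r\ln^+(M/r)\rceil$ steps this total is at most $r$, and at most $r$ further steps follow. □

## 3 Bounding the number of segments

We have to refine all partitions $\Pi_i$ simultaneously. By (4) their parts are signed combinations of $k$ numbers. Because of cancellation they may be extremely small, and a small part can only be built from small coefficients. The following lemma removes the signs at the cost of a logarithmic factor.

Its first step is the usual counting bound for sets with distinct subset sums, cf. Lev and Yuster [7]. Its second step is a variant of a lemma of Goemans on geometrically decreasing signed sums, see Radzik [10].

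**Lemma 4.** *There is a constant $C_1$ such that, for all $u_1,\dots,u_k>0$ and every integer $B\ge1$, there is a family $V$ of at most $C_1k\ln(2kB)$ positive numbers with the following property: every positive element of $F_B=F_B(u_1,\dots,u_k)$ is the sum of a subfamily of $V$. If the $u_s$ are integers, then $V$ can be chosen to consist of integers.*

*Proof.* **Step 1: Representations without large terms.** Run through the positive elements of $F_B$ in increasing order. Select an element if it is not a combination, with coefficients $-1,0,1$, of the elements selected before. Let $G$ be the number of selected elements. Every positive $z\in F_B$ then has a representation

$$z=\sum_{g\in I}\eta_g\,g,\qquad \eta_g\in\{-1,1\}, \tag{5}$$

where $I$ is a set of selected elements, *none of which exceeds $z$*.

The $2^G$ subset sums of the selected elements are distinct. Indeed, if two subsets had the same sum, the largest element of their symmetric difference would not have been selected. All these sums lie in $F_{GB}$, and hence

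$$2^G\le(2GB+1)^k.$$

For $\gamma=G/k$ this gives $2^\gamma\le2kB(\gamma+1)\le4kB\cdot2^{\gamma/2}$, so that $G\le2k\log_2(4kB)$.

**Step 2: There are few orders of magnitude.** Let $\lambda$ be the smallest integer with $\Gamma:=2^\lambda\ge3GB$. Then $\lambda=O(\ln(2kB))$. For a selected element $g$ put $e(g)=\lfloor\log_2g\rfloor$. Let $E$ be the set of integers at distance at most $\lambda$ from some $e(g)$. We claim that

$$|E|\le2k(4\lambda+1). \tag{6}$$

Take a maximal set $g_1<\dots<g_\tau$ of selected elements whose exponents $e(g_j)$ differ pairwise by more than $\lambda$. Then $g_{j+1}>\Gamma g_j$, which implies $(\Gamma-1)\sum_{i<j}g_i<g_j$. So the numbers $\sum_j n_jg_j$ with integers $0\le n_j<\Gamma$ are distinct. They lie in $F_{\tau\Gamma B}$, whence

$$\Gamma^\tau\le(2\tau\Gamma B+1)^k\le\Gamma^{2k}.$$

Thus $\tau\le2k$. By maximality, each element of $E$ has distance at most $2\lambda$ from some $e(g_j)$. This proves (6).

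**Step 3: Removing the signs.** For each selected $g$ and each sign $\eta$, round $\eta g$ down to an integer multiple $q(\eta g)$ of $2^{e(g)-\lambda}$. Then

$$\eta g=q(\eta g)+\rho(\eta g),\qquad 0\le\rho(\eta g)<g/\Gamma,\qquad |q(\eta g)|\le2^{e(g)+1}.$$

Substitution in (5) yields

$$z=\sum_{g\in I}\rho(\eta_gg)+P-Q, \tag{7}$$

where $P$ is the sum of the positive numbers $q(\eta_gg)$ and $-Q$ is the sum of the negative ones. The first sum in (7) is smaller than $Gz/\Gamma<z$. Therefore $P-Q>0$.

The numbers $P$ and $Q$ have finite binary expansions, and we show that their nonzero digits occur only at positions from $E$. Let $j\notin E$. For each $g\in I$ there are two possibilities:

- $e(g)-\lambda>j$, and then $q(\eta_gg)$ is a multiple of $2^{j+1}$;
- $e(g)+\lambda<j$, and then $|q(\eta_gg)|\le2^{j-\lambda}$.

The absolute values of the terms of the second kind add up to at most $G2^{j-\lambda}<2^j$. Hence the digit of $2^j$ is zero in both $P$ and $Q$.

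It follows that $P-Q=\sum_{j\in E}\xi_j2^j$ with $\xi_j\in\{-1,0,1\}$. Since this number is positive, its leading nonzero digit $\xi_J$ equals $1$. Consequently,

$$P-Q=v_J+\sum_{j\in E,\ j<J}(1+\xi_j)2^j,\qquad\text{where }\ v_J:=2^J-\sum_{j\in E,\ j<J}2^j>0. \tag{8}$$

Let $V$ consist of the nonzero numbers $\rho(\pm g)$ for all selected $g$ and, for each $j\in E$, of $v_j$ and two copies of $2^j$. This family does not depend on $z$, and by (7) and (8), $z$ is the sum of a subfamily. Moreover,

$$|V|\le2G+3|E|=O(k\ln(2kB)).$$

If the $u_s$ are integers, then so are all $q(\pm g)$, all $\rho(\pm g)$, $P$ and $Q$. In this case we delete the negative elements from $E$ before forming (8), and $V$ becomes integral. □

**Theorem 5.** *There is a constant $C$ such that every nonnegative matrix $A$ having a segmentation with $k$ segments also has a segmentation with TNMU $c(A)$ and at most $Ck^2\ln(2k)$ segments. If the coefficients of the first segmentation are integers, those of the second can be chosen as integers, too.*

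*Proof.* Let (1) be the given segmentation, $c=c(A)$ and $r=k+1$. We construct a partition $W$ of $c$ which refines all $\Pi_i$. Its sum must be exactly $c$, so we apply Lemma 4 only to small remainders and treat the main portions by Lemma 3.

Put $M=C_2r^4$ and $K=\lceil C_1r\ln(4rM)\rceil$, where the integer constant $C_2$ is so large that

$$M\ge r^2K\qquad\text{for all }r\ge2. \tag{9}$$

Let $\delta$ be the power of $2$, with integer exponent, for which $M\le c/\delta<2M$. Write each part $p$ of each $\Pi_i$ as

$$p=\delta\,n(p)+z(p),\qquad n(p)\in\mathbb Z,\quad0\le z(p)<\delta.$$

By (4), all remainders $z(p)$ lie in $F_{2M}(u_1,\dots,u_k,\delta)$. Lemma 4 gives a family $V$ with $|V|\le K$ such that each $z(p)$ is the sum of a subfamily. Elements of size at least $\delta$ are never used, and we delete them.

Let $M'=\lfloor c/\delta\rfloor-rK$, which is positive by (9). The partition $W$ consists of:

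1. the elements of the partition from Lemma 3 for $M'$ and $r$, each multiplied by $\delta$;
2. $r$ copies of $V$;
3. one further number which brings the sum to $c$ (omitted if it is zero).

The last number is nonnegative, because the first two groups have sum at most $\delta M'+rK\delta\le c$.

Fix $i$ and let $p_0$ be a largest part of $\Pi_i$. By (9),

$$p_0\ge c/r\ge M\delta/r\ge rK\delta.$$

Hence the sum of the integers $n(p)$ over the other parts is at most $c/\delta-rK$, and so at most $M'$. There are at most $r-1$ of these integers. Together with the amount missing to $M'$, and after deletion of zeros, they form a partition of $M'$ into at most $r$ integers. Thus the first group contains disjoint subfamilies with the sums $\delta\,n(p)$.

Each of the corresponding remainders $z(p)$ is supplied by its own copy of $V$. Now all parts except $p_0$ are represented, and the unused elements of $W$ have sum $p_0$. So $W$ refines $\Pi_i$. Finally,

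$$|W|\le r(2+\ln(2M))+rK+1=O(k^2\ln(2k)),$$

and Lemma 2 applies.

Now let the $u_s$ be integers. If $\delta\ge1$, the construction gives an integral $W$. If $\delta<1$, then $c<M$, and it suffices to apply Lemma 3 directly to $c$ and $r$. □

## 4 Matrices which need many segments

For a segmentation and $x>0$, let $\sigma(x)$ be the sum of those coefficients which are at most $x$. Since $\int_w^\infty wx^{-2}\,dx=1$ for every $w>0$,

$$\mathrm{NS}=\int_0^\infty\frac{\sigma(x)}{x^2}\,dx. \tag{10}$$

Biedl et al [3, Lemma 4] obtain a lower bound on the NS by a related count, in which small *entries* force small coefficients. When the TNMU is restricted, small *differences* have the same effect.

**Lemma 6.** *Let $0<x'\le x$. Suppose that a critical row $i$ of $A$ has at least $R$ indices $j$ with $x'\le d_{ij}\le x$. Consider a segmentation of $A$ with TNMU $U$.*

*a) If $U=c(A)$, then $\sigma(x)\ge Rx'$.*

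*b) For every $\mu>0$ we have $\sigma(x+\mu)\ge\big(R-(U-c(A))/\mu\big)x'$.*

*Proof.* For the indices in question, $\alpha_{ij}=d_{ij}+\beta_{ij}>\beta_{ij}$. By (3), the sum of their $\beta_{ij}$ is at most $U-c(A)$.

In case a), all these $\beta_{ij}$ vanish, so $x'\le\alpha_{ij}\le x$. The segments starting at $j$ therefore contribute at least $x'$ to $\sigma(x)$, and different indices $j$ involve different segments.

In case b), at most $(U-c(A))/\mu$ of the indices have $\beta_{ij}>\mu$. The others satisfy $x'\le\alpha_{ij}\le x+\mu$, and we conclude in the same way. □

So we look for $k$ coefficients from which, for each of almost $k$ orders of magnitude, one can form almost $k$ differences of that order, using disjoint sets of coefficients.

This resembles the task of a locally decodable code. Our construction is modelled on the matching vector codes which originate with Yekhanin [11], in particular on the families of Dvir et al [4], which use the convexity of spheres as in Behrend's construction [2]. To make the number of vectors almost as large as the whole space, we replace the normal vector of a tangent hyperplane by the span of its digit vectors.

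Let $t\ge2$ be an integer. Put $h=t^2$ and $m=h^{th}$, and let $p$ be a prime with

$$h^{t+2}<p\le2h^{t+2}.$$

Let $\boldsymbol e=(1,0,\dots,0)\in\mathbb F_p^{h+1}$.

**Lemma 7.** *There are linear forms $\varphi_1,\dots,\varphi_m$ on $\mathbb F_p^{h+1}$ with $\varphi_i(\boldsymbol e)=1$, and subspaces $H_1,\dots,H_m$ of dimension at most $t$, such that $\varphi_i$ vanishes on $H_i$, but no $\varphi_j$ with $j<i$ vanishes identically on $H_i$.*

*Proof.* List the points of $\{0,\dots,h^t-1\}^h$ as $v_1,\dots,v_m$, in order of nondecreasing Euclidean norm. Expand their coordinates in base $h$:

$$v_i=\sum_{l=0}^{t-1}h^lv_{i,l},\qquad v_{i,l}\in\{0,\dots,h-1\}^h.$$

Working modulo $p$, put $\varphi_i(z_0,z')=z_0+\langle v_i,z'\rangle$ for $z_0\in\mathbb F_p$ and $z'\in\mathbb F_p^h$. Let $H_i$ be spanned by the $t$ vectors

$$w_{i,l}=\big(-\langle v_i,v_{i,l}\rangle,\ v_{i,l}\big).$$

Clearly $\varphi_i(w_{i,l})=0$. For $j<i$ we have, over the integers,

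$$2\langle v_i,v_i-v_j\rangle=|v_i|^2-|v_j|^2+|v_i-v_j|^2>0.$$

Hence $\langle v_{i,l},v_j-v_i\rangle\ne0$ for some $l$. The absolute value of this integer is smaller than $h\cdot h\cdot h^t<p$, so it is nonzero modulo $p$. Its residue is $\varphi_j(w_{i,l})$. □

**Theorem 8.** *There is a constant $C'$ such that, for every sufficiently large $k$, there is a nonnegative integer $k\times k$ matrix $A$ which has a segmentation with at most $k$ segments and integer coefficients, and for which*

$$N_0(A)\ge k^2\exp\big(-C'(\ln k)^{2/3}(\ln\ln k)^{1/3}\big).$$

*Proof.* We first define the coefficients, then the matrix, and finally count the segments.

Take the objects of Lemma 7 and put $B=2p^t$. For $z\in\mathbb F_p^{h+1}$ let

$$u_z=1+\sum_{j:\ \varphi_j(z)=0}B^{m-j},$$

and write $u(Z)=\sum_{z\in Z}u_z$ for a set $Z$ of points.

Fix $i\in[m]$. The kernel of $\varphi_i$ is the union of $p^h/|H_i|\ge p^{h-t}$ cosets of $H_i$. For such a coset $Z$ we compare $u(Z)$ with $u(Z+\boldsymbol e)$.

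- For $j<i$, the form $\varphi_j$ has exactly $|H_i|/p$ zeros on every coset of $H_i$. So these terms cancel, as do the constant terms.
- The form $\varphi_i$ has $|H_i|$ zeros on $Z$ and none on $Z+\boldsymbol e$. It contributes $|H_i|B^{m-i}$ to the difference.
- The contribution of all $j>i$ has absolute value at most $|H_i|\sum_{j>i}B^{m-j}\le\frac12|H_i|B^{m-i}$.

With $x_i=2|H_i|B^{m-i}$ we therefore have

$$x_i/4\le u(Z)-u(Z+\boldsymbol e)\le x_i. \tag{11}$$

Since $1\le|H_i|\le p^t$ for all $i$, we also have

$$x_i\ge2x_{i+1}\qquad\text{for }i<m. \tag{12}$$

Form row $i$ by concatenating the blocks

$$\big(u(Z+\boldsymbol e),\ u(Z),\ 0\big)$$

for all cosets $Z\subseteq\ker\varphi_i$ of $H_i$. Fill up the rows with zeros to a common length and call the resulting matrix $A'$.

Within one row the sets $Z$ and $Z+\boldsymbol e$ are pairwise disjoint, so each $u_z$ is used in at most one entry of that row. Hence $A'=\sum_zu_zS_z$, where $S_z$ has at most one $1$ in each row and thus is a segment.

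Append a last column with the entries $c(A')-c_i(A')$, and call the new matrix $A$. As the preceding column is zero, all rows of $A$ are critical. The new column costs at most $m\le p^h$ further segments. Thus $A$ has a segmentation with integer coefficients and at most

$$k_t:=2p^{h+1}$$

segments. It has $m\le k_t$ rows and at most $3p^h+1\le k_t$ columns.

Now consider any segmentation of $A$ with TNMU $c(A)$. By (11) and Lemma 6 a), $\sigma(x_i)\ge p^{h-t}x_i/4$ for all $i$. By (12) the intervals $[x_i,2x_i)$ are disjoint. So (10) gives

$$N_0(A)\ge\sum_{i=1}^m\frac{p^{h-t}x_i}{4}\int_{x_i}^{2x_i}\frac{dx}{x^2}=\frac{m\,p^{h-t}}8.$$

Since $m=(h^t)^h\ge(p/(2h^2))^h$ and $\ln p=2(t+2)\ln t+O(1)$, it follows that

$$N_0(A)\ge\frac{k_t^2}{32\,p^{t+2}(2h^2)^h}=k_t^2\exp(-O(t^2\ln t)). \tag{13}$$

Finally, $\ln k_t=2t^3\ln t+O(t^2\ln t)$. Given a large $k$, take the largest $t$ with $k_t\le k$. Then $k<k_{t+1}$, so $\ln(k/k_t)=O(t^2\ln t)$, and (13) remains true with $k$ in place of $k_t$ in its last expression. Moreover,

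$$t^2\ln t=(t^3\ln t)^{2/3}(\ln t)^{1/3}=O\big((\ln k)^{2/3}(\ln\ln k)^{1/3}\big).$$

Adding zero rows and zero columns changes neither $N$ nor $N_0$ and makes $A$ a $k\times k$ matrix. □

Theorem 8 allows real coefficients in the segmentation with minimum TNMU, and Theorem 5 preserves integrality. Hence the exponent $2$ is correct both for real and for integer coefficients.

## 5 Relaxing the TNMU and restricting the matrix

The price is much lower if a small excess of monitor units is permitted, if the entries are small, or if there are few rows.

**Theorem 9.** *Let the $m\times n$ matrix $A$ have a segmentation with $k$ segments.*

*a) For $0<\varepsilon\le1$ we have $N_\varepsilon(A)\le(k+1)(5+\ln(1/\varepsilon))$.*

*b) If all entries belong to $\{0,\dots,L\}$, then $N_0(A)\le(k+1)(2+\ln L)$.*

*c) $N_0(A)\le mk$.*

*Proof.* Let $Q\neq\boldsymbol O$ be an integer matrix with $N(Q)\le k$. Its partitions $\Pi_i$ are integral, and Lemmas 2 and 3 give

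$$N_0(Q)\le(k+1)\Big(2+\ln^+\frac{c(Q)}{k+1}\Big). \tag{14}$$

a) Start from (1). Put $\delta=\varepsilon c(A)/(2k)$ and write $u_s=\delta q_s+\rho_s$ with integers $q_s\ge0$ and $0\le\rho_s<\delta$. With $Q=\sum_sq_sS_s$ we have

$$A=\delta Q+\sum_s\rho_sS_s. \tag{15}$$

By (2), the difference of $\delta Q$ at $(i,j)$ exceeds $d_{ij}$ by at most the sum of the $\rho_s$ over the segments which stop at $j$ in row $i$. Hence $\delta c(Q)\le c(A)+k\delta$, and so $c(Q)\le3k/\varepsilon$.

Insert into (15) a segmentation of $Q$ according to (14), or the empty one if $Q=\boldsymbol O$. The resulting TNMU is at most $c(A)+2k\delta=(1+\varepsilon)c(A)$. The NS is at most $k+(k+1)(2+\ln(3/\varepsilon))$, which is below the stated bound.

b) The coefficients in Lemma 1 are at most $L$, so $c(A)\le kL$. Apply (14) to $A$.

c) For each row, lay the at most $k$ coefficients from Lemma 1 end to end on $[0,c(A)]$, beginning at $0$. Altogether there are at most $mk$ right endpoints, and $c(A)$ is one of them. They cut $[0,c(A)]$ into at most $mk$ pieces, whose lengths refine every $\Pi_i$. Apply Lemma 2. □

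These three bounds have the correct leading constants.

**Theorem 10.**

*a) As $\varepsilon\to0$, the supremum of $N_\varepsilon(A)/N(A)$ over all nonnegative matrices is $\ln(1/\varepsilon)+O(\ln\ln(1/\varepsilon))$.*

*b) As $L\to\infty$, the supremum of $N_0(A)/N(A)$ over all matrices with entries from $\{0,\dots,L\}$ is $\ln L+O(\ln\ln L)$.*

*c) For every $m$, the supremum of $N_0(A)/N(A)$ over all nonnegative matrices with $m$ rows is $m$.*

*Proof.* We begin with the upper bounds. For c) this is Theorem 9 c). In case a) let $Y=1/\varepsilon$, in case b) let $Y=L$, and put $\lambda=\ln Y$ and $k=N(A)$. By Theorems 5 and 9, the ratio is at most

$$\min\{Ck\ln(2k),\ (1+1/k)(\lambda+5)\}.$$

If the first term exceeds $\lambda$, then $1/k=O((\ln\lambda)/\lambda)$, and the second term is $\lambda+O(\ln\lambda)$.

All three lower bounds come from one construction. Let $b\ge3$ and $0<x_1<\dots<x_m$ be integers, and put

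$$X=b\sum_{i=1}^mx_i,\qquad u_z=\sum_{i=1}^mz_ix_i\le X\quad\text{for }z\in[b]^m.$$

The grid $[b]^m$ splits into $b^{m-1}$ lines in direction $i$. For each such line, write into row $i$ its $b$ numbers $u_z$ in increasing order, followed by a zero. Each of these blocks contributes at most $X$ to $c_i$. Then append at most $b^{m-1}$ blocks $(X,0)$ and at most one block $(y,0)$ with $0<y<X$, so that $c_i$ becomes exactly $b^{m-1}X$. Fill up the rows with zeros.

The resulting matrix $A$ has entries from $\{0,\dots,X\}$, and all its rows are critical. Row $i$ has at least $(b-1)b^{m-1}$ differences equal to $x_i$. Each $u_z$ is placed once in each row and needs one segment. The appended entries $X$ need at most $b^{m-1}$ segments, shared by all rows, and the entries $y$ need at most $m\le b^{m-1}$ segments. Hence

$$N(A)\le(b+2)b^{m-1}. \tag{16}$$

For c) take $x_i=b^i$. Lemma 6 a) and integration over the intervals $[x_i,bx_i)$ in (10) give

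$$N_0(A)\ge m(b-1)b^{m-1}(1-1/b).$$

By (16), the resulting lower bound on the ratio tends to $m$ as $b\to\infty$.

For a) and b) let $Y$ be large, $b=\lceil\lambda\rceil$ and $\theta=1+1/b$. Put $x_1=b$ and $x_{i+1}=\lfloor\theta x_i\rfloor$, and let $m$ be the largest index with $3b^2x_m\le Y$. Then $x_m>Y/(6b^2)$. From $x_{i+1}-x_i=\lfloor x_i/b\rfloor\ge x_i/(2b)$ we obtain $\sum_{i\le m}x_i\le3bx_m$, and thus $X\le Y$.

Consider a segmentation with $U\le(1+1/Y)c(A)$. Then $U-c(A)\le b^{m-1}$. Lemma 6 b) with $\mu=x_i/b\ge1$ yields

$$\sigma(\theta x_i)\ge(b-2)b^{m-1}x_i.$$

Now integrate over the intervals $[\theta x_i,\theta x_{i+1})$ and use $1-1/s\ge(\ln s)/\theta$ for $1\le s\le\theta$. We get

$$N_{1/Y}(A)\ge\frac{(b-2)b^{m-1}}{\theta}\sum_{i<m}\Big(1-\frac{x_i}{x_{i+1}}\Big)\ge\frac{(b-2)b^{m-1}}{\theta^2}\ln\frac{x_m}{b}.$$

Together with (16),

$$\frac{N_0(A)}{N(A)}\ge\frac{N_{1/Y}(A)}{N(A)}\ge\frac{b-2}{(b+2)\theta^2}\ln\frac{Y}{6b^3}=\lambda-O(\ln\lambda).$$

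Since the entries of $A$ are integers not exceeding $Y$, this proves both a) and b). □

## 6 Concluding remarks

Theorem 8 applies to every algorithm which insists on the smallest TNMU, and in particular to the whole class described in [5]. On $n\times n$ matrices, every such algorithm sometimes exceeds the smallest NS by a factor $n^{1-o(1)}$. By Theorem 9 c), the unavoidable factor is never larger than $n$. The examples are far from clinical data, and Theorem 9 b) shows that their very large entries are necessary.

A factor $k^{o(1)}$ remains between Theorems 5 and 8. Moreover, the proof of Theorem 5 starts from a given short segmentation, and the selection in Lemma 4 runs through exponentially many numbers. We do not know whether $O(k^2\log k)$ segments can be found in polynomial time from $A$ alone, nor whether the NS produced by Engel's TNMU–NS–algorithm is bounded by a polynomial in $N(A)$.

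We have not treated interleaf collision or tongue and groove constraints. They couple the rows, so that the reduction in Lemma 2 is no longer available.

## References

[1] D. Baatar, H.W. Hamacher, M. Ehrgott, G.J. Woeginger, Decomposition of integer matrices and multileaf collimator sequencing, Discrete Appl. Math. 152 (2005) 6–34.

[2] F.A. Behrend, On sets of integers which contain no three terms in arithmetical progression, Proc. Nat. Acad. Sci. USA 32 (1946) 331–332.

[3] T. Biedl, S. Durocher, H.H. Hoos, S. Luan, J. Saia, M. Young, Improved approximation algorithms for segment minimization in intensity modulated radiation therapy, arXiv:0905.4930 (2009).

[4] Z. Dvir, P. Gopalan, S. Yekhanin, Matching vector codes, SIAM J. Comput. 40 (2011) 1154–1178.

[5] K. Engel, A new algorithm for optimal multileaf collimator field segmentation, Preprint, Universität Rostock (2003); Discrete Appl. Math. 152 (2005) 35–51. Theorem numbers refer to the preprint.

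[6] B. Jones, J.G. Carlsson, Minimum size generating partitions and their application to demand fulfillment, Preprint (2019).

[7] V.F. Lev, R. Yuster, On the size of dissociated bases, arXiv:1005.0155 (2010).

[8] S. Luan, J. Saia, M. Young, Approximation algorithms for minimizing segments in radiation therapy, Inform. Process. Lett. 101 (2007) 239–244.

[9] T. Lust, J. Teghem, Multiobjective decomposition of integer matrices: application to radiotherapy, arXiv:1006.1031 (2010).

[10] T. Radzik, Fractional combinatorial optimization, in: D.-Z. Du, P.M. Pardalos, eds., Handbook of Combinatorial Optimization, Vol. 1 (Kluwer, 1998) 429–478.

[11] S. Yekhanin, Towards 3-query locally decodable codes of subexponential length, J. ACM 55 (2008), Article 1.
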